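\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Ac}{\mathcal A}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Kc}{\mathcal K}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Vc}{\mathcal V}
\newcommand{\complex}{\mathbb C}
\newcommand{\Mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{A SHORT PROOF OF FREUND'S THEOREMS ON\\
STRUCTURED BLOCK-KRYLOV SUBSPACES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
First-order formulations of higher-order linear dynamical systems lead to
block-Krylov subspaces with a repeated structure. For two classes of matrices,
Freund showed that the blocks of any basis matrix can be expressed through one
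common factor and nonsingular upper triangular matrices. This paper derives both
of his theorems, under their original assumptions and with exact or inexact
deflation, from a single finite geometric series. The argument also identifies the
triangular factors as explicit polynomials in one strictly upper triangular matrix.
\end{abstract}

\noindent{\small\emph{AMS subject classification:} 65F30, 15A24.}

\section{Introduction.}\label{sec-intro}

Krylov-subspace methods for model reduction are usually applied to a higher-order
linear dynamical system by way of a first-order formulation. This enlarges the
state space, but the resulting Krylov subspaces are highly redundant. Freund
\cite[Theorems 3.1 and 3.2]{Fre05} described the redundancy for two classes of
matrices, one modeled on systems of order $l$ and the other on systems of
integro-differential-algebraic equations (integro-DAEs). His proofs reduce to a
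particular basis matrix, partition the unknown factors according to the deflation
pattern, define all subblocks by recursions, and verify these recursions in a
separate induction for each class. To our knowledge, they are the only proofs of
the two theorems in their full generality.

Related structure has been studied by several authors. Li and Bai \cite{LiB05}
relate the column spaces of the blocks of Krylov bases for certain partitioned
matrices. Compact representations of Krylov bases underlie the SOAR and TOAR
procedures \cite{BaiS05,LuSB16} and the compact rational Krylov methods
\cite{VanMM15,DopG17}. These procedures treat a single starting vector and
particular families of linearizations.

The aim of this paper is to prove both of Freund's theorems by one short
computation. We write down a linear equation that every basis matrix satisfies,
solve it by a geometric series, and read off the block rows. The block sizes and
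the deflation pattern play no role in the computation, and no change of basis is
needed. Two familiar ideas are involved. The first is the description of Krylov
bases by Sylvester equations, for which we refer to Gallivan, Vandendorpe, and
Van Dooren \cite{GalVV04}. The second is to absorb a feedback term into the input,
as in the proof that state feedback does not change the controllable subspace; see,
e.g., \cite{Won85}. Our contribution is to combine them into a proof of Freund's
theorems. The proof is self-contained and invokes no result from these references.

The paper is arranged as follows. Section~\ref{sec-krylov} contains the
definitions, Section~\ref{sec-main} the two theorems, and Section~\ref{sec-proofs}
their proofs. Sections~\ref{sec-higher} and~\ref{sec-integro}, which are not needed
for the proofs, specialize to higher-order systems and to integro-DAEs.
Section~\ref{sec-concl} concludes.

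All matrices are complex. We write $\otimes$ for the Kronecker product, $A^H$ for
the conjugate transpose of $A$, and $(x)_i$ for the $i$-th entry of a vector $x$.
The identity matrix of order $n$ is $I_n$, or just $I$. A matrix is \emph{strictly}
upper triangular if it is upper triangular with zero diagonal. Numbered references
to \cite{Fre05} follow the arXiv version.

\section{Block-Krylov subspaces.}\label{sec-krylov}

We work in the setting of \cite[Section 2]{Fre05}, which goes back to
\cite{AliBFH00}. Let $\Mc\in\complex^{N\times N}$ and $\Rc\in\complex^{N\times m}$.
\emph{Deflation} removes from $\Mat{\Rc&\Mc\Rc&\cdots&\Mc^{N-1}\Rc}$ the columns
that depend linearly on their predecessors (exact deflation), and possibly also
columns that nearly do so (inexact deflation). What remains is a matrix with
linearly independent columns,
\begin{equation}\label{defl}
\Mat{\Rc_1&\Mc\Rc_2&\cdots&\Mc^{k_0-1}\Rc_{k_0}}\in\complex^{N\times N_0},
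\end{equation}
in which $\Rc_0:=\Rc$ and
\begin{equation}\label{nest}
\Rc_k \text{ is obtained from } \Rc_{k-1} \text{ by deleting zero or more columns},
\quad 1\le k\le k_0.
\end{equation}
Property \eqref{nest} is automatic for exact deflation. For inexact deflation it is
a standing assumption, both in \cite{Fre05} and here. To exclude the empty case, we
take $N_0\ge1$.

The \emph{$n$-th block-Krylov subspace} $\Kc_n$ is the span of the first $n$
columns of \eqref{defl}, and $\Kc_0:=\{0\}$. A \emph{basis matrix} for $\Mc$ and
$\Rc$ is any $\Vc=\Mat{v_1&\cdots&v_{N_0}}$ such that $v_1,\dots,v_n$ span $\Kc_n$
for every $n=1,\dots,N_0$.

\section{Main results.}\label{sec-main}

Both classes consist of matrices of the form
\begin{equation}\label{class}
\Mc=\Cc M+\Dc,\qquad \Rc=\Cc R,
\end{equation}
where $M\in\complex^{n_0\times N}$ and $R\in\complex^{n_0\times m}$ are arbitrary.
(In \cite{Fre05}, $M$ is written as $\Mat{M^{(1)}&\cdots&M^{(l)}}$.) The classes
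differ only in the choice of $\Cc\in\complex^{N\times n_0}$ and
$\Dc\in\complex^{N\times N}$. In each case $\Cc$ has $l$ block rows, and we denote
the corresponding block rows of a basis matrix $\Vc$ by $V^{(1)},\dots,V^{(l)}$.

The next two theorems are those of Freund, each supplemented by a formula for the
triangular factors.

\subsection{Case I.}

Here $N=ln_0$ and
\begin{equation}\label{caseI}
\Cc=c\otimes I_{n_0},\qquad \Dc=\Sigma\otimes I_{n_0},
\end{equation}
with $c=[c_i]\in\complex^l$ and $\Sigma=[\sigma_{ij}]\in\complex^{l\times l}$.

\begin{theorem}\label{thm1}
Suppose that \eqref{class} and \eqref{caseI} hold and that $c_i\ne0$ for all $i$.
For every basis matrix $\Vc$, there are $W\in\complex^{n_0\times N_0}$ and
nonsingular upper triangular $U^{(i)}\in\complex^{N_0\times N_0}$ with
\[
V^{(i)}=W\,U^{(i)},\qquad i=1,\dots,l.
\]
One can take $U^{(i)}=\sum_{k=0}^{N_0-1}(\Sigma^kc)_i\,T^k$, where $T$ is strictly
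upper triangular and independent of $i$.
\end{theorem}

\subsection{Case II.}

Here $N=n_1+\dots+n_l$ and
\begin{equation}\label{caseII}
\Cc=\Mat{C^{(1)}\\ \vdots\\ C^{(l)}},\qquad
\Dc=\Mat{\sigma_1I_{n_1}&&\\&\ddots&\\&&\sigma_lI_{n_l}},
\end{equation}
with $C^{(i)}\in\complex^{n_i\times n_0}$ and $\sigma_i\in\complex$.

\begin{theorem}\label{thm2}
Suppose that \eqref{class} and \eqref{caseII} hold. For every basis matrix $\Vc$,
there are $W\in\complex^{n_0\times N_0}$ and nonsingular upper triangular
$U^{(i)}\in\complex^{N_0\times N_0}$ with
\[
V^{(i)}=C^{(i)}\,W\,U^{(i)},\qquad i=1,\dots,l.
\]
One can take $U^{(i)}=\sum_{k=0}^{N_0-1}\sigma_i^kT^k=(I-\sigma_iT)^{-1}$, where $T$
is strictly upper triangular and independent of $i$.
\end{theorem}

Thus, for every $n$, the $i$-th block of $\Kc_n$ is the span of the first $n$
columns of $W$ in Case~I, and the image of that span under $C^{(i)}$ in Case~II.

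\section{Proofs.}\label{sec-proofs}

\subsection{Proof of Theorems~\ref{thm1} and~\ref{thm2}.}\label{ssec-proof}

By \eqref{nest}, each column of \eqref{defl} is either a column of $\Rc$ or $\Mc$
times an earlier column of \eqref{defl}. Hence
$v_n\in\Kc_n\subseteq\operatorname{range}\Rc+\Mc\Kc_{n-1}$. Since
$v_1,\dots,v_{n-1}$ span $\Kc_{n-1}$, this says that
\begin{equation}\label{stein}
\Vc=\Rc Y+\Mc\Vc T
\end{equation}
for some $Y\in\complex^{m\times N_0}$ and some strictly upper triangular
$T\in\complex^{N_0\times N_0}$.

Put $W:=RY+M\Vc T$. By \eqref{class}, equation \eqref{stein} becomes
$\Vc=\Cc W+\Dc\Vc T$. Substituting this equation into itself repeatedly and using
$T^{N_0}=0$, we get
\begin{equation}\label{series}
\Vc=\sum_{k=0}^{N_0-1}\Dc^k\Cc\,W\,T^k.
\end{equation}
The $i$-th block row of $\Dc^k\Cc$ is $(\Sigma^kc)_i\,I_{n_0}$ in Case~I and
$\sigma_i^kC^{(i)}$ in Case~II. The $i$-th block row of \eqref{series} therefore
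reads
\[
V^{(i)}=W\sum_{k=0}^{N_0-1}(\Sigma^kc)_i\,T^k,
\qquad\text{respectively}\qquad
V^{(i)}=C^{(i)}W\sum_{k=0}^{N_0-1}\sigma_i^kT^k.
\]
As $T$ is strictly upper triangular, the two sums are upper triangular, with all
diagonal entries equal to $c_i\neq0$ and to $1$, respectively. So they are
nonsingular, and both theorems are proved. \qed

\subsection{Remarks on the proof.}

\emph{Relation to Freund's construction.} Write \eqref{nest} as
$\Rc_k=\Rc_{k-1}E_k$, and let $\Vc$ be the matrix \eqref{defl} itself. Then
\eqref{stein} holds with $Y=\Mat{E_1&0&\cdots&0}$ and with the block matrix $T$
that has $E_2,\dots,E_{k_0}$ on its first block superdiagonal and zeros elsewhere.
Our factors satisfy
\[
U^{(i)}=c_iI+\sum_{j=1}^l\sigma_{ij}U^{(j)}T,
\qquad\text{respectively}\qquad
U^{(i)}=I+\sigma_iU^{(i)}T.
\]
Written out block by block, these identities and the definition of $W$ are the
recursions (4.4), (4.5), (4.7), and (4.8) of \cite{Fre05}. The series
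\eqref{series} solves them in closed form.

\medskip\noindent
\emph{Other ways of generating $\Vc$.} The only property of $\Vc$ that was used is
\eqref{stein}. Suppose that each column of a matrix $\Vc$ is a linear combination
of the columns of $\Rc$, of earlier columns of $\Vc$, and of $\Mc$ times earlier
columns of $\Vc$. Then $\Vc=\Rc Y_0+\Vc H+\Mc\Vc T_0$ with $H$ and $T_0$ strictly
upper triangular, and \eqref{stein} holds with $Y=Y_0(I-H)^{-1}$ and
$T=T_0(I-H)^{-1}$. The conclusions of both theorems thus extend to such $\Vc$. In
exact arithmetic, this includes the output of a band Arnoldi process, no matter
which candidate vectors it discards.

\medskip\noindent
\emph{The condition on $c$.} In Case~I, the first column of a basis matrix is
$v_1=c\otimes r\ne0$ for some vector $r$. If $V^{(i)}=WU^{(i)}$ with nonsingular
upper triangular $U^{(i)}$, then every block $c_ir$ of $v_1$ is a nonzero multiple
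of the first column of $W$. No block can then vanish, so the condition $c_i\ne0$ is
necessary. Without it, the formula in Theorem~\ref{thm1} is still valid, but
$U^{(i)}$ is singular whenever $c_i=0$.

\section{The case of higher-order linear dynamical systems.}\label{sec-higher}

For the matrices that occur in model reduction, the block structure can be read
from \eqref{stein} directly, without first bringing $\Mc$ and $\Rc$ into the form
\eqref{class}. Consider a first-order system $\Ec z'-\Ac z=\Bc u$ and a point
$s_0\in\complex$ at which $s_0\Ec-\Ac$ is nonsingular, and let
\[
\Mc=(s_0\Ec-\Ac)^{-1}\Ec,\qquad \Rc=(s_0\Ec-\Ac)^{-1}\Bc.
\]
The derivation of \eqref{stein} applies to any $\Mc$ and $\Rc$. Multiplying that
equation by $s_0\Ec-\Ac$, we find that every basis matrix satisfies
\begin{equation}\label{sylv}
\Ec\Vc Z-\Ac\Vc=\Bc Y,\qquad Z:=s_0I-T.
\end{equation}
This is a Sylvester equation of the kind studied in \cite{GalVV04}.

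Now take the system $\sum_{j=0}^lP_j\,d^jx/dt^j=Bu$, with
$P_j\in\complex^{n_0\times n_0}$ and $B\in\complex^{n_0\times m}$. Its first-order
formulation in \cite[Section 5]{Fre05} has
\[
\Ec=\Mat{I&&&\\&\ddots&&\\&&I&\\&&&P_l},\quad
\Ac=\Mat{0&I&&\\&\ddots&\ddots&\\&&0&I\\-P_0&\cdots&-P_{l-2}&-P_{l-1}},\quad
\Bc=\Mat{0\\ \vdots\\0\\B}.
\]
The first $l-1$ block rows of \eqref{sylv} are $V^{(i+1)}=V^{(i)}Z$. With
$W:=V^{(1)}$, it follows that
\begin{equation}\label{powers}
V^{(i)}=W\,(s_0I-T)^{i-1},\qquad i=1,\dots,l.
\end{equation}
The triangular factors are nonsingular if $s_0\ne0$. Formula \eqref{powers} also
holds for $s_0=0$ when $\Ac$ is nonsingular, a case left aside in \cite{Fre05}; the
factors with $i>1$ are then nilpotent. For $l=2$, $m=1$, and $s_0=0$, it is the
triangular relation between the two halves of the basis that is known from
SOAR~\cite{BaiS05}.

\section{The case of first-order integro-DAEs.}\label{sec-integro}

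Consider $P_1x'+P_0x+P_{-1}\int_{t_0}^tx\,d\tau=Bu$, where either
$P_{-1}=F_1GF_2^H$, or $P_{-1}=F_1G^{-1}F_2^H$ with $G$ nonsingular. In the
first-order formulations of \cite[Section 6]{Fre05}, $\Bc$ has the blocks $B$ and
$0$, and the pair $\Ec,\Ac$ is
\[
\Mat{P_1&0\\0&I},\ \Mat{-P_0&-F_1G\\F_2^H&0},
\qquad\text{respectively}\qquad
\Mat{P_1&0\\0&G},\ \Mat{-P_0&-F_1\\F_2^H&0}.
\]
Assume that $s_0\ne0$ and that $s_0\Ec-\Ac$ is nonsingular, and again put
$W:=V^{(1)}$. The second block row of \eqref{sylv} gives
\[
V^{(2)}=F_2^HW(s_0I-T)^{-1},
\qquad\text{respectively}\qquad
V^{(2)}=G^{-1}F_2^HW(s_0I-T)^{-1}.
\]
This is the representation of Theorem~\ref{thm2} with $C^{(1)}=I$, $\sigma_1=0$,
$\sigma_2=1/s_0$, and $C^{(2)}=F_2^H/s_0$, respectively
$C^{(2)}=G^{-1}F_2^H/s_0$.

\section{Concluding remarks.}\label{sec-concl}

We have obtained both of Freund's theorems as the block rows of the identity
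\eqref{series}. That identity holds for every splitting \eqref{class}, and the
special forms of $\Cc$ and $\Dc$ serve only to evaluate $\Dc^k\Cc$. It also shows
that the $l$ triangular factors can be chosen as polynomials in the same matrix,
so that they commute. These statements are algebraic, and they make no claim about
the conditioning of the factors or the effect of rounding errors.

\end{document}
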